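\documentclass[10pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\coh}{coh}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\pen}{pen}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}\newcommand{\I}{\mathbf I}\newcommand{\J}{\mathbf J}
\newcommand{\M}{\mathbf M}\newcommand{\N}{\mathbf N}\newcommand{\Q}{\mathbf Q}
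\newcommand{\U}{\mathbf U}\newcommand{\W}{\mathbf W}\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}\newcommand{\bE}{\mathbf E}
\newcommand{\bL}{\mathbf L}\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}
\newcommand{\bS}{\mathbf S}
\newcommand{\Sig}{\mathbf\Sigma}\newcommand{\Gam}{\mathbf\Gamma}
\newcommand{\Del}{\mathbf\Delta}\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\e}{\mathbf e}\newcommand{\g}{\mathbf g}\newcommand{\m}{\mathbf m}
\newcommand{\q}{\mathbf q}\newcommand{\bs}{\mathbf s}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\w}{\mathbf w}\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}\newcommand{\cN}{\mathcal N}
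\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}

\title{\textbf{The Sharp Exponent $2r/(2r+1)$ for Learning Structural Equation Models with $r$ Latent Confounders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden common causes make a causal graph harder to learn, and it is natural to ask how many samples they cost.
For $p$ observed variables, the standard guarantees for sparse plus low-rank estimation require at least $p$ samples.
In this paper, we determine the cost for linear Gaussian structural equation models with bounded degree and a fixed number $r$ of latent confounders.
Suppose that the coherence of the confounder effects is at most a small constant, and that the edge weights and the identifiability gap are at least $\beta$.
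We prove that the minimax number of samples for recovering the directed acyclic graph is of order $p^{2r/(2r+1)}/\beta^2$, up to a factor $(\log p)^{1/(2r+1)}$.
Thus one confounder costs $p^{2/3}$ samples and two cost $p^{4/5}$.
The upper bound is attained in polynomial time, even when the confounders are too weak to be estimated.
The lower bound holds for all estimators, and becomes nearly linear in $p$ when $r\ge\log p$.
We also find the dependence on the coherence.
The same exponent governs latent variable graphical model selection, which answers, for bounded degree, a question raised in the 2012 discussion of the work of Chandrasekaran, Parrilo and Willsky.
\end{abstract}

\section{Introduction}

When every relevant variable is measured, a sparse linear structural equation model (SEM) on $p$ variables can be learned from $O(\log p)$ samples, under a suitable condition on the noise variances~\cite{peters,ghoshal}.
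This is what makes causal discovery plausible in fields such as genomics, where variables far outnumber samples.
The same fields are exposed to unmeasured common causes, such as batch effects.
It is therefore important to know how much of this sample efficiency survives a few latent confounders.

We address this question for the directed acyclic graph (DAG) among the observed variables.
Our starting point is the work of Yu and Honorio~\cite{yu}.
They combine the sparse plus low-rank estimator of~\cite{cpw,meng} with the terminal-node method of~\cite{ghoshal}, and obtain a guarantee for $n\gtrsim\max\{s\log p,\,rp\}$ samples, where $s$ measures sparsity and $r$ is the number of confounders.
An earlier two-stage method of this kind targets the Markov equivalence class~\cite{frot}.
The requirement $n\gtrsim p$ goes back to Chandrasekaran, Parrilo and Willsky~\cite{cpw}, and it was a main theme in the published discussion of their paper.
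Wainwright~\cite{wainwright} asked for either a smaller sample size or a minimax lower bound.
Giraud and Tsybakov~\cite{giraud} suggested treating the low-rank part as a nuisance, and the rejoinder~\cite{rejoinder} left open whether $n\ll p$ samples then suffice.

Existing answers cover two favorable situations.
If the low-rank part has negligible entries, it can be ignored~\cite{ren}.
If the confounders are strong, they can be estimated by principal components and removed~\cite{wang,agrawal}.
Between these situations lie confounders that are strong enough to create false edges but too weak to be estimated.
On the converse side, Peng and Shen~\cite{peng} prove lower bounds that are linear in $p$ for Frobenius estimation and for recovering the inertia of the low-rank part, along with a Fano bound for the graph.
We know of no earlier lower bound that is polynomial in $p$ for recovering only a bounded-degree graph with a fixed number of confounders.
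Other lines of work allow arbitrary or sparse confounding and recover an equivalence class~\cite{colombo,asiaee}, which is a different target from ours.

\paragraph{Contributions.}
Let $h$ bound the coherence of the confounder effects, and let $\beta$ be the margin of the model.
For fixed $r$, degree and conditioning, and for $h$ and $\beta$ below constants, we prove that the minimax sample size $n^*$ for recovering the DAG satisfies
\begin{equation}\label{eq:main}
\frac{\log p+(ph^2)^{\frac{2r}{2r+1}}}{\beta^2}
\;\lesssim\; n^*\;\lesssim\;
\frac{\log p+(ph^2)^{\frac{2r}{2r+1}}(\log p)^{\frac1{2r+1}}}{\beta^2}.
\end{equation}
Constant coherence is the scale at which sparse and low-rank matrices can be told apart~\cite{cpw}.
At this scale, eq.\eqref{eq:main} shows that a single confounder already rules out logarithmic sample complexity, and that any fixed number of confounders can be handled with $o(p)$ samples.
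Our algorithm runs in polynomial time.
It needs no condition on the Fisher information and none on the strength of the confounders.
Our lower bound is explicit in $r$, and shows that nearly $p$ samples are necessary once $r\ge\log p$.
We also give the undirected version of these results, and a polynomial lower bound under equal noise variances.

The closest work in technique is that of Kong and Valiant~\cite{kong}.
They estimate the noise level of a regression from unbiased estimates of spectral moments, where the $k$th moment costs $p^{1-1/k}$ samples, and they prove matching lower bounds.
They combine the moments through a fixed approximating polynomial, so their exponent tends to one as the accuracy improves.
We use a batch version of their moment estimates.
We then choose a polynomial of degree $2r+1$ from the data, as in Gauss--Radau quadrature~\cite{golub}, and use it inside an iteration that learns the unknown sparse part.
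As a result, our exponent does not depend on the accuracy.

\section{Preliminaries}

This section fixes the notation, describes the model, and relates it to undirected graphical models.

\subsection{Notations}

Vectors and matrices are set in bold, $[p]=\{1,\dots,p\}$, and $\e_i$ is the $i$th coordinate vector.
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute entry.
We put $\|\y\|_{\Sig}^2=\y^\top\Sig\y$.
The orthogonal projection onto a subspace $\cV$ is $\bP_{\cV}$, and $\col(\Gam)$ is the column space of $\Gam$.
The \emph{coherence} of $\Gam$ is
\[
\coh(\Gam)=\max_i\|\bP_{\col(\Gam)}\e_i\|^2=\max\{\|\g\|_\infty^2:\ \g\in\col(\Gam),\ \|\g\|\le1\}.
\]
A set $I$ of nodes of a DAG is \emph{ancestral} if it contains the parents of all its members.
A node is \emph{terminal in $I$} if it belongs to $I$ and has no child in $I$.

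\subsection{A Linear Gaussian SEM with Latent Confounders}

We use the model of~\cite{yu} with Gaussian noise.
The observed vector $\x\in\R^p$ and the latent vector $\z\in\R^r$ satisfy
\[
\x=\B\x+\mathbf C\z+\boldsymbol\varepsilon_X,\qquad \z=\mathbf D\z+\boldsymbol\varepsilon_Z,
\]
where $\B$ and $\mathbf D$ have acyclic supports and the noise variables are independent centered Gaussians.
There is an edge $j\to i$ when $\B_{i,j}\ne0$.
Let $\N_X$ be the diagonal covariance matrix of $\boldsymbol\varepsilon_X$, with entries $\sigma_i^2$.
We observe $n$ independent copies of $\x$ and wish to recover $\supp(\B)$.
Solving for $\x$ shows that $\x\sim\cN(0,\Sig)$ with
\begin{equation}\label{eq:model}
\Sig=\bS^{-1}+\Gam\Gam^\top,\qquad
\bS=(\I-\B)^\top\N_X^{-1}(\I-\B),\qquad
\Gam=(\I-\B)^{-1}\mathbf C\,\mathrm{Cov}(\z)^{1/2}.
\end{equation}
Following~\cite{yu}, we refer to $\bS$ as the confounder-free precision matrix.
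The matrix $\Gam$ holds the total effects of the confounders, and every $\Gam\in\R^{p\times r}$ arises from some $\mathbf C$.
We fix constants $d\ge2$ and $K\ge2$.

\begin{assumption}[\textbf{Sparsity and Conditioning}]\label{as:sparse}
Each row of $\bS$ has at most $d$ nonzero entries, and $K^{-1}\I\preceq\bS\preceq K\I$.
\end{assumption}

\begin{assumption}[\textbf{Coherence}]\label{as:coh}
$\coh(\Gam)\le h$.
\end{assumption}

Some condition of the second kind is needed, since a confounder acting on just two variables can imitate an edge.
Assumption~\ref{as:coh} does not restrict the singular values of $\Gam$.

\subsection{Connection with Undirected Graphical Models}

By the Woodbury identity, $\Sig^{-1}=\bS+\bL$ with $\bL=-\bS\Gam(\I+\Gam^\top\bS\Gam)^{-1}\Gam^\top\bS$.
This is the sparse plus low-rank model of~\cite{cpw}, and $\col(\bL)=\bS\col(\Gam)$.
The support of $\bS$ is the conditional independence graph of $\x$ given $\z$.

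For $I\subseteq[p]$, write $\bS[I]=((\bS^{-1})_{I,I})^{-1}$.
When $I$ is ancestral, the equations indexed by $I$ form a SEM of their own, so $\bS[I]=(\I-\B_{I,I})^\top(\N_X)_{I,I}^{-1}(\I-\B_{I,I})$.
Hence, as observed in~\cite{ghoshal},
\begin{equation}\label{eq:terminal}
\bS[I]_{j,j}=\frac1{\sigma_j^2}+\sum_{l\in I}\frac{\B_{l,j}^2}{\sigma_l^2},
\qquad
\B_{i,j}=-\frac{\bS[I]_{i,j}}{\bS[I]_{i,i}}\quad\text{if $i$ is terminal in $I$ and $j\in I\setminus\{i\}$.}
\end{equation}

\section{Main Results}

We first remove the confounders along a single direction.
We then use this step to recover $\bS$, and from it the DAG.
Finally, we prove the lower bounds.
All proofs are in Appendix~\ref{app:proofs}.
Throughout,
\[
\Psi(h)=\log p+(ph^2)^{\frac{2r}{2r+1}}(\log p)^{\frac1{2r+1}}.
\]

\subsection{Removing the Confounders along One Direction}

Suppose that the data have been whitened with a rough estimate of $\bS$.
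Their covariance is then $\I+\A$ with $\A=\Del+\Gam\Gam^\top$, where $0\preceq\Del\preceq\delta\I$ is the error of the estimate and $\Gam$ now denotes the whitened effects.
To improve the estimate, we need $\bv^\top\Del\bv$ up to a small fraction of $\delta$.

Let $\theta$ be a small multiple of $\delta/h$.
Confounders that give eigenvalues below $\theta$ contribute about $h\theta\ll\delta$ to $\bv^\top\A\bv$, and are harmless.
At most $r$ eigenvalues exceed $\theta$.
If $f$ is a polynomial of degree at most $r$ that vanishes at those eigenvalues and is close to one near zero, then $\bv^\top\A f(\A)^2\bv\approx\bv^\top\Del\bv$.
We do not know the eigenvalues, but we can minimize this expression over $f$, which takes only the moments $\bv^\top\A^k\bv$ with $k\le2r+1$.
The last moment has noise of order $n^{-1/2}(p/n)^r$ and coefficient at most $\theta^{-2r}$.
Setting their product equal to $\delta$ gives $n\delta^2=(ph^2)^{2r/(2r+1)}$.

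Algorithm~\ref{alg:dir} carries this out.
Its first two lines remove eigenvalues that are large enough to inflate the noise.
For a small constant $\eta$ and large constants $C_1,C_2,C_3$, it uses
\begin{equation}\label{eq:params}
m=\Big\lceil\frac{C_3\Psi(h)}{\delta^2}\Big\rceil,\qquad
\theta=\frac{\eta^2\delta}{h},\qquad
\tau=C_1\sqrt{\frac pm}+\frac\delta h,
\end{equation}
and the set $\cP$ of polynomials $f(t)=\sum_{k=0}^rc_kt^k$ with $c_0=1$ and $|c_k|\le\binom rk\theta^{-k}$.
A \emph{batch} consists of $m$ samples in the current subspace $\cH$.
Its \emph{excess covariance} is its (uncentered) sample covariance minus the identity of $\cH$.

\begin{algorithm}
\caption{Estimating $\bv^\top\Del\bv$}\label{alg:dir}
\begin{algorithmic}[1]
\REQUIRE $(2r+5)m$ samples, a unit vector $\bv$, parameters $h$ and $\delta$
\STATE Draw a uniformly random subspace $\cR\subset\bv^\perp$ of dimension $\lfloor\eta p\rfloor$. Let $\cV$ be the span of the projections of $m$ samples onto $\cR$, and set $\cH\gets\cV^\perp$. Convert the other samples into $2r+3$ batches from the law of $\x$ given $\bP_{\cV}\x=0$, using (G4) in Appendix~\ref{app:facts}.
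\STATE If $m>p$, compute the excess covariances $\widehat\A,\widehat\A'$ of two batches. Let the columns of $\Q$ be orthonormal eigenvectors of $\widehat\A$ for all eigenvalues above $2\tau$. Set $\cH\gets\{\y\in\cH:\Q^\top\widehat\A'\y=0\}$ and project the other batches onto $\cH$.
\STATE Let $\widehat\A_1,\dots,\widehat\A_{2r+1}$ be the excess covariances of unused batches. Set $\bar\bv\gets\bP_{\cH}\bv$ and $\widehat M_k\gets\bar\bv^\top\widehat\A_k\cdots\widehat\A_1\bar\bv$.
\RETURN $\displaystyle\widehat\mu=\min_{f\in\cP}\Big\{\sum_{j,k=0}^rc_jc_k\widehat M_{j+k+1}+C_2(1+\widehat M_1)\sqrt{\frac{\log p}m}\sum_{k=0}^rc_k^2\tau^{2k}\Big\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{Deconfounding along one direction}]\label{thm:dir}
Fix $r\ge1$ and $K$. There is a constant $C_0$ such that, for every sufficiently small $\eta>0$, there are constants $C_1,C_2,C_3,p_0$ with the following property.
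Let $p\ge p_0$, $0<\delta\le K^2$ and $\sqrt{(\log p)/p}\le h\le\eta^5$.
Suppose the samples follow $\cN(0,\I+\Del+\Gam\Gam^\top)$, where $0\preceq\Del\preceq\delta\I$, $\Gam\in\R^{p\times r}$ and $\|\bP_{\col(\Gam)}\bv\|^2\le h$.
Then, with probability at least $1-p^{-5}$, the quadratic program in Algorithm~\ref{alg:dir} is convex and
\[
|\widehat\mu-\bv^\top\Del\bv|\le C_0\eta\delta .
\]
\end{theorem}

\subsection{Recovery Guarantees for the Confounder-Free Precision Matrix}

Algorithm~\ref{alg:S} halves its error in every round.
It whitens the data, estimates the entries of $\bS^{-1}$ by Algorithm~\ref{alg:dir}, and inverts the result with the linear program of Cai, Liu and Luo~\cite{clime}.
It calls Algorithm~\ref{alg:dir} with a fixed $\eta$ such that $C_0\eta\le1/(32d^2K^4)$, and with $h'=\max\{4K^4h,\sqrt{(\log p)/p}\}$ in place of $h$.

\begin{algorithm}
\caption{Estimating $\bS$}\label{alg:S}
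\begin{algorithmic}[1]
\REQUIRE Samples of $\x$, accuracy $\epsilon\in(0,1]$
\STATE $\widehat\bS\gets K\I$; \ $T\gets\lceil\log_2(K^2/\epsilon)\rceil$
\FOR{$t=0,\dots,T-1$}
\STATE Set $\delta\gets2^{-t}K^2$. Take fresh samples and multiply them by $\widehat\bS^{1/2}$.
\STATE For each $\ba\in\{\e_i\}_i\cup\{\e_i+\e_j\}_{i<j}$, let $\widehat\mu_{\ba}$ be the median of $2(T-t)-1$ independent runs of Algorithm~\ref{alg:dir} with $\bv\propto\widehat\bS^{-1/2}\ba$. Different vectors $\ba$ share the same samples.
\STATE Let $\widetilde\Sig$ be the symmetric matrix with $\ba^\top\widetilde\Sig\ba=(1+\widehat\mu_{\ba})\,\ba^\top\widehat\bS^{-1}\ba$ for all these $\ba$.
\STATE Let column $i$ of $\widetilde\bS$ minimize $\|\bs\|_1$ subject to $\|\widetilde\Sig\bs-\e_i\|_\infty\le\delta/(16d^{3/2}K^2)$.
\STATE Zero the entries of $\widetilde\bS$ of magnitude at most $\delta/(8dK)$, and set $\widehat\bS\gets\frac12(\widetilde\bS+\widetilde\bS^\top)+\frac\delta{4K}\I$.
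\ENDFOR
\RETURN $\widehat\bS$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{High-probability bound for $\bS$}]\label{thm:S}
There are constants $h_0,p_0,C>0$, depending only on $r,d,K$, such that the following holds.
Let $p\ge p_0$, and let $\Sig=\bS^{-1}+\Gam\Gam^\top$ satisfy Assumptions~\ref{as:sparse} and~\ref{as:coh} with $h\le h_0$.
Algorithm~\ref{alg:S} uses at most $C\Psi(h)/\epsilon^2$ samples, and with probability at least $1-1/p$,
\[
\bS\preceq\widehat\bS\preceq(1+\epsilon)\bS\qquad\text{and}\qquad\supp(\widehat\bS)\subseteq\supp(\bS).
\]
\end{theorem}

The algorithm consists of polynomially many matrix factorizations, linear programs, and convex quadratic programs in $r$ variables.
On the failure event it may stop with an arbitrary output.

\subsection{Algorithm and Recovery Guarantees for the DAG}

To orient the edges we use the identifiability condition of~\cite{ghoshal}, with a finite-sample margin as in~\cite{yu}.

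\begin{assumption}[\textbf{Margin}]\label{as:margin}
Every nonzero entry of $\B$ has magnitude at least $\beta\in(0,1]$.
For every ancestral set $I$, every $i$ that is terminal in $I$ and every $j\in I$ that is not, $\bS[I]_{j,j}\ge\bS[I]_{i,i}+\beta$.
\end{assumption}

Algorithm~\ref{alg:dag} removes terminal nodes as in~\cite{ghoshal}.
It estimates $\bS$ only once, so the coherence condition is not needed on any subgraph.

\begin{algorithm}
\caption{Learning the DAG}\label{alg:dag}
\begin{algorithmic}[1]
\REQUIRE Samples of $\x$, margin $\beta$, accuracy $\epsilon\in(0,\beta]$
\STATE Compute $\widehat\bS$ by Algorithm~\ref{alg:S} with accuracy $\epsilon/(5K^4)$; \ $I\gets[p]$; \ $\widehat\B\gets\mathbf 0$
\WHILE{$|I|>1$}
\STATE $i\gets\argmin_{j\in I}\widehat\bS[I]_{j,j}$
\STATE $\widehat\B_{i,j}\gets-\widehat\bS[I]_{i,j}/\widehat\bS[I]_{i,i}$ for all $j\in I\setminus\{i\}$; \ $I\gets I\setminus\{i\}$
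\ENDWHILE
\RETURN $\widehat\B$, with the entries of magnitude below $\beta/2$ set to zero
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\textbf{High-probability recovery of $\B$}]\label{thm:B}
Under the conditions of Theorem~\ref{thm:S} and Assumption~\ref{as:margin}, Algorithm~\ref{alg:dag} uses at most $C\Psi(h)/\epsilon^2$ samples, with $C$ depending only on $r,d,K$.
With probability at least $1-1/p$, its output satisfies $\supp(\widehat\B)=\supp(\B)$ and $\|\widehat\B-\B\|_\infty\le\epsilon$.
\end{theorem}

\subsection{Lower Bounds}

We now build two models whose moments $\bv^\top\A^k\bv$ first differ at $k=2r+1$, and show that no other statistic separates them sooner.
Fix a unit vector $\bv$ and numbers $\gamma,\epsilon>0$.
Let $\U=(\bu_1,\dots,\bu_r)$ be a uniformly random orthonormal frame in $\bv^\perp$, and put
\[
\rho=\frac\gamma r,\qquad\kappa=\frac1{100r^{3/2}},\qquad\theta=\frac{\epsilon(r+1/\kappa)}\rho,\qquad\bu_0=\sqrt\rho\,\bv,
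\]
\begin{equation}\label{eq:chain}
\J_0=\theta\sum_{a=1}^r(\bu_a-\bu_{a-1})(\bu_a-\bu_{a-1})^\top,\qquad
\J_1=\J_0+\kappa\theta\,\bu_r\bu_r^\top .
\end{equation}
These are Laplacians of a path with a free end and a grounded end.
They differ only at the far end, which is hidden in a random direction.
However, $\J_1$ has rank $r+1$.
To explain it with $r$ confounders, we move a multiple of $\bv\bv^\top$ into the confounder-free covariance, and this changes the graph.

\begin{theorem}[\textbf{Two indistinguishable explanations}]\label{thm:chain}
Let $r\ge1$, $p\ge10r$, $p^{-1/2}\le\gamma\le1$ and $0<\epsilon\le1/(100\sqrt r)$.
\begin{description}
\item[i)] The matrices $\J_0$ and $\J_1-\epsilon\bv\bv^\top$ are positive semidefinite of rank at most $r$. The projection of $\bv$ onto the column space of either one has squared norm at most $\gamma$.
\item[ii)] Let $\mathbb P_i$ be the law of $n$ samples from $\cN(0,\I+\J_i)$, averaged over $\U$. There is an absolute constant $c_0>0$ such that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/10$ whenever $n\le c_0r^{-7}\epsilon^{-2}(p\gamma^2)^{2r/(2r+1)}$.
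\end{description}
\end{theorem}

The proof borrows tools from query complexity: a path Laplacian as the hard instance~\cite{nesterov}, a recursion for overlaps with hidden directions~\cite{simchowitz}, and the Wishart law of Schur complements~\cite{braverman}.
Here, however, the estimator sees the whole sample.
We show that the first $r$ Krylov steps from $\bv$ do not separate the two models, and then use a truncated second moment, as in~\cite{perry}, to show that the rest of the sample is close to pure noise.

Let $n^*$ be the least $n$ for which some estimator recovers $\supp(\B)$ with probability at least $2/3$ in every model that has at most $r$ confounders and satisfies Assumptions~\ref{as:sparse}, \ref{as:coh} and~\ref{as:margin}.

\begin{theorem}[\textbf{Minimax sample complexity}]\label{thm:lower}
There are absolute constants $c,p_1>0$ such that, for all $r\ge1$, $p\ge p_1$, $0<h\le1$ and $0<\beta\le1/(300\sqrt r)$,
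\[
n^*\ge\frac c{\beta^2}\max\Big\{\log p,\ r^{-7}(ph^2)^{\frac{2r}{2r+1}}\Big\}.
\]
Together with Theorem~\ref{thm:B} at $\epsilon=\beta$, this proves eq.\eqref{eq:main}.
\end{theorem}

\begin{remark}
The hard graphs have at most one edge.
For fixed $r$ and $\beta\le h$, the hard covariance matrices also have bounded condition number, so assuming this would not help.
For $r=\lceil\log p\rceil$, the bound is of order at least $ph^2/(\beta^2\log^7p)$, and it persists for larger $r$ because the class only grows.
\end{remark}

The polynomial cost remains in the equal-variance model of~\cite{peters}.

\begin{proposition}[\textbf{Equal noise variances}]\label{prop:equal}
There are absolute constants $c,p_1>0$ with the following property.
Let $k\ge1$, $p\ge p_1$, $h\le1$, $ph^2\ge k^7\log p$ and $0<\beta\le1/(300\sqrt k)$.
Suppose it is known that all $\sigma_i^2=1$ and that there are at most $2k$ confounders, with coherence at most $h$.
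Deciding between the empty graph and the single edge $1\to2$ of weight $\beta$, with worst-case success probability $2/3$, requires $n\ge ck^{-7}\beta^{-2}(ph^2)^{2k/(2k+1)}$.
\end{proposition}

We close with the undirected problem, where the coherence condition is customarily placed on $\bL$.

\begin{corollary}[\textbf{Latent variable graphical model selection}]\label{cor:cpw}
Fix $r,d,K$ and a sufficiently small constant $h>0$, and let $0<\beta\le1/(300\sqrt r)$.
Consider all precision matrices $\bS+\bL\succ0$ such that $\bS$ satisfies Assumption~\ref{as:sparse}, its nonzero off-diagonal entries have magnitude at least $\beta$, and $\bL\preceq0$ has rank at most $r$ and coherence at most $h$.
For large $p$, the minimax sample size for recovering $\supp(\bS)$ lies between
\[
c\,\beta^{-2}p^{\frac{2r}{2r+1}}\qquad\text{and}\qquad C\beta^{-2}p^{\frac{2r}{2r+1}}(\log p)^{\frac1{2r+1}},
\]
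where $c,C>0$ depend only on $r,d,K,h$. Algorithm~\ref{alg:S} attains the upper bound.
\end{corollary}

\section{Concluding Remarks}

At constant coherence, the number of latent confounders determines the exponent of the sample complexity.
Several questions remain.
Our bounds differ by a factor of at most $(\log p)^{1/(2r+1)}$.
The upper bound treats $r$, $d$ and $K$ as known constants, so it does not cover graphs with hubs, and its preprocessing uses Gaussianity.
For exactly equal noise variances and even $r$, we have placed the exponent between $r/(r+1)$ and $2r/(2r+1)$ without determining it.
Finally, our constants are not optimized and we report no experiments, so the practical value of the algorithm remains to be tested.

\clearpage
\appendix

\section{Standard Facts about Gaussian Samples}\label{app:facts}

Let $\widehat\Sig$ be the sample covariance of $m\ge C\log p$ samples from $\cN(0,\Sig)$, in dimension at most $p$.
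``With high probability'' means with probability at least $1-p^{-6}$, for large $p$.

\paragraph{(G1)} If $\Z$ is an $m\times k$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2/2}$ we have $\big|\|\Z\y\|-\sqrt m\big|\le\sqrt k+t$ for all unit vectors $\y$~\cite[Corollary 5.35]{vershynin}.
Two consequences hold with high probability.
First, $\|\widehat\Sig-\Sig\|\le C\|\Sig\|\sqrt{p/m}$ if $m\ge p$.
Second, for fixed $\eta$, a uniformly random $\lfloor\eta p\rfloor$-dimensional subspace $\cR$ of $\R^{p-1}$ satisfies $\frac\eta2\|\y\|^2\le\|\bP_{\cR}\y\|^2\le2\eta\|\y\|^2$ for all $\y$ in a given subspace of bounded dimension.
For the latter, use rotation invariance to make $\cR$ a coordinate subspace and the given subspace the column space of a Gaussian matrix.

\paragraph{(G2)} For fixed $\ba$ and $\y$, with high probability,
\[
|\ba^\top(\widehat\Sig-\Sig)\y|\le C\sqrt{\frac{\log p}m}\|\ba\|_{\Sig}\|\y\|_{\Sig},\qquad
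\|(\widehat\Sig-\Sig)\y\|_{\Sig}\le C\,\frac{\|\Sig\|_F+\sqrt{\log p}\,\|\Sig\|}{\sqrt m}\|\y\|_{\Sig}.
\]
The first bound is Bernstein's inequality.
For the second, scale $\y$ so that $\bu=\Sig^{1/2}\y$ is a unit vector.
The left side is distributed as $\|\Sig((\chi/m-1)\bu+\sqrt\chi\,\g/m)\|$, with independent $\chi\sim\chi^2_m$ and $\g\sim\cN(0,\I-\bu\bu^\top)$.
Now apply concentration to $\chi$ and to $\|\Sig\g\|$.

\paragraph{(G3)} Let $\Sig=\I+\A$ with $\A\succeq0$, and let $\Q$ be an orthonormal basis of a subspace $\cV$.
Given $\bP_{\cV}\x=0$, the vector $\x$ is a centered Gaussian on $\cV^\perp$ with covariance $\Sig_{|\cV}=\Sig-\Sig\Q(\Q^\top\Sig\Q)^{-1}\Q^\top\Sig$.
Its precision is the restriction of the quadratic form $\Sig^{-1}$ to $\cV^\perp$.
For $\y\in\cV^\perp$,
\begin{equation}\label{eq:schur}
\y^\top\Sig_{|\cV}\y-\|\y\|^2=\min_{\bc\in\cV}\big\{(\y+\bc)^\top\A(\y+\bc)+\|\bc\|^2\big\}\in[0,\ \y^\top\A\y].
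\end{equation}

\paragraph{(G4)} Let $\dim\cV\le m$, and let the rows of $\X$ be $N+m$ samples.
Using only $\X\Q$, choose a matrix $\bO$ with $N$ orthonormal rows such that $\bO\X\Q=0$.
Then the rows of $\bO\X$ are independent samples from $\cN(0,\Sig_{|\cV})$.
Indeed, $\X=\X\Q(\Q^\top\Sig\Q)^{-1}\Q^\top\Sig+\bE$, where $\bE$ is independent of $\X\Q$ and has independent $\cN(0,\Sig_{|\cV})$ rows, and $\bO\X=\bO\bE$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:dir}}

\begin{proof}
In this proof $C$ depends only on $r$ and $K$, while $C_\eta$ may also depend on $\eta\le1/4$. Neither depends on $C_3\ge1$, which is chosen last.
We use a bounded number of high-probability events, so the total failure probability is at most $p^{-5}$ for $p\ge p_0$.

Put $\mu=\bv^\top\Del\bv\in[0,\delta]$ and $\Psi=\Psi(h)$, and note that $\delta\le\theta\le\tau$ and $\sqrt{(\log p)/m}\le\delta/\sqrt{C_3}$.
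At each stage the current samples follow $\cN(0,\I+\A)$ on $\cH$, for some $\A\succeq0$.
We first show that the following properties hold after line 2:
\begin{description}
\item[(a)] $\A$ has at most $r$ eigenvalues above $\delta$;
\item[(b)] some $\w\in\cH$ satisfies $\|\w-\bv\|^2\le Ch$ and $\w^\top\A\w\le\mu+C\eta\delta$;
\item[(c)] every $\y\in\cH$ with $\|\y\|\le1$ satisfies $\y^\top\A\y\ge\mu-C\delta(\eta+\|\y-\bv\|)$;
\item[(d)] $\|\A\|\le3\tau$.
\end{description}

\emph{Step 1: conditioning.}
Apply (G1) to the projection of $\col(\Gam)+\spn(\Del\bv)$ onto $\bv^\perp$. Since $h\le1/2$, we get
\begin{equation}\label{eq:R}
\|\bP_{\cR}\Del\bv\|^2\le2\eta\delta^2,\qquad
\tfrac\eta4\|\g\|^2\le\|\bP_{\cR}\g\|^2\le\tfrac12\|\g\|^2\quad\text{for all }\g\in\col(\Gam).
\end{equation}
After line 1, eq.\eqref{eq:schur} shows that $\A$ is at most the restriction of $\Del+\Gam\Gam^\top$ to $\cH$. This gives (a).

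Let $\U$ be an orthonormal basis of $\col(\Gam)$ and let $\bPi=\I-\bP_{\cR}$, so that $\U^\top\bPi\U\succeq\I/2$.
The vector $\w=\bv-\bPi\U(\U^\top\bPi\U)^{-1}\U^\top\bv$ lies in $\cR^\perp\subseteq\cH$, and it satisfies $\Gam^\top\w=0$ and $\|\w-\bv\|^2\le2h$.
Hence $\w^\top\A\w\le\w^\top\Del\w\le\mu+C\sqrt h\,\delta$, which gives (b).

For $\y\in\cH$, eq.\eqref{eq:schur} also gives
\[
\y^\top\A\y\ge\min_{\bc\in\cR}\{\y^\top\Del\y+2\bc^\top\Del\y+\|\bc\|^2\}=\y^\top\Del\y-\|\bP_{\cR}\Del\y\|^2 .
\]
If $\|\y\|\le1$, the right side is at least $\mu-2\delta\|\y-\bv\|-4\eta\delta^2-2\delta^2\|\y-\bv\|^2$. This gives (c), because $\delta\le K^2$.

Next we show that, however large $\Gam$ is,
\begin{equation}\label{eq:cap}
\|\A\|\le C_\eta\big(1+\sqrt{p/m}\big).
\end{equation}
Write the first $m$ samples as the rows of $\X=\Z\Gam^\top+\bE$, where $\Z$ is standard Gaussian and $\bE$ has $\cN(0,\I+\Del)$ rows.
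By (G1), the least singular value of $\Z$ is at least $\sqrt m/2$, we have $\|\bE\|\le C(\sqrt m+\sqrt p)$, and $\|\bE\g\|\le C\sqrt m\|\g\|$ for all $\g\in\bP_{\cR}\col(\Gam)$.
Let $\Sig=\I+\Del+\Gam\Gam^\top$, and take $\y\in\cH$ with $\y^\top\Sig^{-1}\y=1$.
Put $\bb=\Gam^\top\Sig^{-1}\y$ and $\ba=(\I+\Del)\Sig^{-1}\y$.
Then $\y=\Gam\bb+\ba$ and $\|\bb\|^2+\ba^\top(\I+\Del)^{-1}\ba=1$, so $\|\bb\|\le1$ and $\|\ba\|\le C$.
Since $\y\perp\cV$, we have $\X\bP_{\cR}\y=0$, that is, $\Z\Gam^\top\bP_{\cR}\y=-\bE\bP_{\cR}(\Gam\bb+\ba)$.
Therefore $\|\Gam^\top\bP_{\cR}\y\|\le C(\|\Gam\bb\|+1+\sqrt{p/m})$. By eq.\eqref{eq:R},
\[
\tfrac\eta4\|\Gam\bb\|^2\le\|\bP_{\cR}\Gam\bb\|^2=\bb^\top\Gam^\top\bP_{\cR}\y-(\Gam\bb)^\top\bP_{\cR}\ba\le C\big(\|\Gam\bb\|+1+\sqrt{p/m}\big).
\]
Thus $\|\y\|^2\le C_\eta(1+\sqrt{p/m})$.
Since $(\I+\A)^{-1}$ is the restriction of $\Sig^{-1}$ to $\cH$, eq.\eqref{eq:cap} follows.
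If $m\le p$, this gives (d) for large $C_1$.

\emph{Step 2: deflation.}
Suppose $m>p$, and let $\A$ and $\w$ be as in Step 1. Then $\|\A\|\le C_\eta$.
For large $C_1$, (G1) shows that $\widehat\A$ and $\widehat\A'$ are both within $\tau/4$ of $\A$.
By (a), $\Q$ has at most $r$ columns.
Line 2 restricts the form $\A$ to a subspace, which preserves (a) and (c).
A unit vector $\y$ in the new subspace satisfies $\Q^\top\widehat\A\y=\Q^\top(\widehat\A-\widehat\A')\y$, so
\[
\y^\top\A\y\le\tfrac\tau4+\y^\top(\I-\Q\Q^\top)\widehat\A\y+\|\Q^\top\widehat\A\y\|\le\tfrac\tau4+2\tau+\tfrac\tau2 .
\]
This gives (d).
For (b), put $\G=\Q^\top\A\Q\succeq\frac74\tau\I$ and $\G'=\Q^\top\widehat\A'\Q$. Then $\G'$ is invertible and $2\G'-\G\succeq\tau\I$.
Let $\bc=\G'^{-1}\Q^\top\widehat\A'\w$ and $\w'=\w-\Q\bc$, which lies in the new subspace.
Let $\bxi=\Q^\top(\widehat\A'-\A)\w$.
The batch defining $\widehat\A'$ is fresh, so (G2) gives $\|\bxi\|\le C_\eta\sqrt{(\log p)/m}\le\delta$ for large $C_3$.
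Using $\Q^\top\A\w=\G'\bc-\bxi$,
\[
0\le\w'^\top\A\w'=\w^\top\A\w-\bc^\top(2\G'-\G)\bc+2\bc^\top\bxi\le\w^\top\A\w-\frac\tau2\|\bc\|^2+\frac{2\delta^2}\tau .
\]
As $\tau\ge\delta/h$, we conclude that $\w'^\top\A\w'\le\w^\top\A\w+2h\delta$ and $\|\bc\|^2\le Ch$. So $\w'$ satisfies (b).

\emph{Step 3: moments.}
From now on $\cH,\A,\w$ are as in (a)--(d), $\Sig=\I+\A$, and $M_k=\bar\bv^\top\A^k\bar\bv$.
By (a) and (d), $\|\Sig\|_F\le C(\sqrt p+\tau)$ and $\|\Sig\|\le1+3\tau$.
Since $\tau\ge\sqrt{p/m}$ and $\log p\le\min\{m,p\}$, the second bound in (G2) is at most $C\tau\|\y\|_{\Sig}$.
Also $\|\A\y\|_{\Sig}\le3\tau\|\y\|_{\Sig}$, because $\A$ commutes with $\Sig$.
Let $\y_0=\bar\bv$ and $\y_j=\widehat\A_j\y_{j-1}$.
The batches are independent, so induction gives $\|\y_j\|_{\Sig}\le(C\tau)^j\|\bar\bv\|_{\Sig}$.
Apply the first bound in (G2) to each term of
$\widehat M_k-M_k=\sum_{j=1}^k\bar\bv^\top\A^{k-j}(\widehat\A_j-\A)\y_{j-1}$.
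As $\|\bar\bv\|_{\Sig}^2\le1+M_1$, we obtain
\[
|\widehat M_k-M_k|\le C(1+M_1)\tau^{k-1}\sqrt{(\log p)/m},\qquad1\le k\le2r+1 .
\]
For large $C_3$, the case $k=1$ shows that $1+\widehat M_1$ is within a factor two of $1+M_1$.

Let $F(f)=\bar\bv^\top\A f(\A)^2\bar\bv=\sum_{j,k}c_jc_kM_{j+k+1}$, and let $\pen(f)$ be the second term of the objective in line 4.
For large $C_2$, and for all coefficients $c_0,\dots,c_r$, the objective lies between $F(f)$ and $F(f)+2\pen(f)$.
It is therefore a nonnegative quadratic form, hence convex.
Moreover, for every $f_*\in\cP$,
\begin{equation}\label{eq:sandwich}
\min_{f\in\cP}F(f)\le\widehat\mu\le F(f_*)+2\pen(f_*).
\end{equation}

\emph{Step 4: the lower estimate.}
Since $\w\in\cH$, both $\|\bar\bv-\bv\|$ and $\|\bar\bv-\w\|$ are at most $\|\bv-\w\|\le C\sqrt h$.
Let $\y$ be the projection of $\bar\bv$ onto the eigenspaces of $\A$ with eigenvalue at most $\eta\theta$. Then
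\[
\|\bar\bv-\y\|\le\|\bar\bv-\w\|+\sqrt{\w^\top\A\w/(\eta\theta)}\le C\sqrt{h/\eta^3}\le C\eta .
\]
Every $f\in\cP$ satisfies $|f(t)-1|\le(1+\eta)^r-1\le C\eta$ on $[0,\eta\theta]$.
By (c), $F(f)\ge(1-C\eta)\,\y^\top\A\y\ge\mu-C\eta\delta$.

\emph{Step 5: the upper estimate.}
Let $f_*(t)=\prod_a(1-t/\lambda_a)$, where $\lambda_a$ runs over the eigenvalues of $\A$ above $\theta$.
By (a) there are at most $r$ factors, so $f_*\in\cP$.
Also $0\le f_*\le1$ on $[0,\theta]$.
Writing $\bP$ for the spectral projection of $\A$ onto $[0,\theta]$,
\[
\sqrt{F(f_*)}\le\|\A^{1/2}\bP\bar\bv\|\le\sqrt{\w^\top\A\w}+\sqrt\theta\,\|\bar\bv-\w\|\le\sqrt{\mu+C\eta\delta}+C\eta\sqrt\delta .
\]
Hence $F(f_*)\le\mu+C\eta\delta$.

To bound the penalty, let $\Lambda=\max\{\theta,\|\A\|\}\le3\tau$.
We have $M_1\le2\w^\top\A\w+C\Lambda h$ and $h\le\delta/\theta$, so $1+M_1\le C\Lambda/\theta$.
The coefficients of $f_*$ satisfy $\sum_k|c_k|\tau^k=\prod_a(1+\tau/\lambda_a)\le(4\tau/\Lambda)(4\tau/\theta)^{r-1}$, also when the product is empty.
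Therefore
\[
\pen(f_*)\le C\sqrt{(\log p)/m}\,(\tau/\theta)^{2r}.
\]
Since $ph^2\ge\log p$, we have $\Psi\le2ph^2$, and eq.\eqref{eq:params} gives $(\tau/\theta)^2\le C_\eta\,ph^2/\Psi$.
Finally, $\Psi^{2r+1}\ge(ph^2)^{2r}\log p$, so
\[
\pen(f_*)\le\frac{C_\eta\delta}{\sqrt{C_3}}\sqrt{\frac{\log p}\Psi}\Big(\frac{ph^2}\Psi\Big)^r\le\frac{C_\eta\delta}{\sqrt{C_3}}\le\eta\delta
\]
for large $C_3$. The theorem follows from eq.\eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:S}}

\begin{proof}
Take $h_0=\eta^5/(4K^4)$, so that $h'\le\eta^5$ for large $p$.
We show that round $t$ starts with $\bS\preceq\widehat\bS\preceq(1+\delta)\bS$, where $\delta=2^{-t}K^2$.
This holds for $t=0$. Assume that it holds in round $t$.

The whitened samples have covariance $\I+\Del+\widetilde\Gam\widetilde\Gam^\top$, with $\Del=\widehat\bS^{1/2}\bS^{-1}\widehat\bS^{1/2}-\I$ and $\widetilde\Gam=\widehat\bS^{1/2}\Gam$.
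Here $0\preceq\Del\preceq\delta\I$, and $\widehat\bS$ has condition number at most $2K^4$.
For $\ba$ and $\bv$ as in line 4 and nonzero $\g\in\col(\Gam)$,
\[
\frac{(\bv^\top\widehat\bS^{1/2}\g)^2}{\|\widehat\bS^{1/2}\g\|^2}=\frac{(\ba^\top\g)^2}{(\ba^\top\widehat\bS^{-1}\ba)(\g^\top\widehat\bS\g)}\le2K^4\frac{(\ba^\top\g)^2}{\|\ba\|^2\|\g\|^2}\le4K^4h .
\]
So Theorem~\ref{thm:dir} applies.
With $k=T-t$, the median of $2k-1$ runs has error above $\delta/(32d^2K^4)$ with probability at most $(4p^{-5})^k$.
Suppose that this happens for no $\ba$.
Since $\ba^\top\bS^{-1}\ba=(1+\bv^\top\Del\bv)\,\ba^\top\widehat\bS^{-1}\ba$ and $\|\widehat\bS^{-1}\|\le K$, polarization gives
\[
\|\widetilde\Sig-\bS^{-1}\|_\infty\le\xi:=\delta/(16d^2K^3).
\]

The rows and columns of $\bS$ have $\ell_1$ norm at most $R=K\sqrt d$, and the tolerance in line 6 equals $\xi R$.
Thus $\bS\e_i$ is feasible, and the minimizer $\bs$ has $\|\bs\|_1\le R$.
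It follows that $\|\bS^{-1}\bs-\e_i\|_\infty\le2\xi R$ and $\|\bs-\bS\e_i\|_\infty\le2\xi R^2=\delta/(8dK)$.
After thresholding and symmetrizing, the error is supported in $\supp(\bS)$ and has entries of magnitude at most $\delta/(4dK)$.
Its spectral norm is then at most $\delta/(4K)$.
So the new estimate satisfies $\bS\preceq\widehat\bS\preceq\bS+\frac\delta{2K}\I\preceq(1+\delta/2)\bS$, which completes the induction.

The failure probability is at most $p^2\sum_{k\ge1}(4p^{-5})^k\le1/p$.
In round $T-k$ we have $\delta\ge2^{k-1}\epsilon$.
The number of samples is therefore at most $C\Psi(h')\epsilon^{-2}\sum_{k\ge1}k4^{-k}\le C'\Psi(h)/\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

\begin{proof}
Let $\epsilon'=\epsilon/(5K^4)$ and work on the event of Theorem~\ref{thm:S}.
Inversion reverses the semidefinite order, and taking a principal submatrix preserves it.
Hence, simultaneously for all $I$, we have $\bS[I]\preceq\widehat\bS[I]\preceq(1+\epsilon')\bS[I]$ and $K^{-1}\I\preceq\bS[I]\preceq K\I$.
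In particular, $\|\widehat\bS[I]-\bS[I]\|_\infty\le K\epsilon'<\beta/2$.

If $I$ is ancestral, Assumption~\ref{as:margin} now forces the selected node $i$ to be terminal in $I$, so $I\setminus\{i\}$ is again ancestral.
All parents of $i$ lie in $I$.
By eq.\eqref{eq:terminal}, $|\B_{i,j}|\le K^2$, and before thresholding
\[
|\widehat\B_{i,j}-\B_{i,j}|\le\frac{K\epsilon'(1+|\B_{i,j}|)}{\widehat\bS[I]_{i,i}}\le2K^4\epsilon'=\frac{2\epsilon}5<\frac\beta2 .
\]
Thresholding therefore keeps exactly the true edges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}

\begin{proof}
Let $\cU=\spn(\bv,\bu_1,\dots,\bu_r)$. In this proof $C$ denotes an absolute constant.

\emph{Part i).}
For $\y\in\R^p$, put $y_a=\bu_a^\top\y$. By Cauchy--Schwarz,
\[
\y^\top\J_1\y=\theta\Big(\sum_{a=1}^r(y_a-y_{a-1})^2+\kappa y_r^2\Big)\ge\frac{\theta y_0^2}{r+1/\kappa}=\epsilon(\bv^\top\y)^2 .
\]
Equality holds for $\y=\bv+\sqrt\rho\sum_{a\ge1}t_a\bu_a$ with $t_a=1-a/(r+1/\kappa)$.
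The same expression with $t_a=1$ lies in the kernel of $\J_0$.
So each of the two matrices is positive semidefinite, has its column space in $\cU$, and has a kernel vector $\y\in\cU$ with $\|\y-\bv\|^2\le r\rho=\gamma$.
This proves i).

\emph{Part ii).}
For $\J\in\{\J_0,\J_1\}$ we have $\|\J\|\le4\theta$, $\tr\J\le3r\theta$ and $\bv^\top\J\bv=\rho\theta$.
Put $\lambda^2=n\theta^2/p$ and $H=p\gamma^2\ge1$.
Since $\rho\theta\le101\epsilon r^{3/2}$, the hypothesis on $n$ gives
\[
r^2\lambda^2\le Cc_0H^{-1/(2r+1)}\qquad\text{and}\qquad n(\rho\theta)^2\le Cc_0H^{2r/(2r+1)}.
\]
Hence, for small $c_0$,
\begin{equation}\label{eq:small}
r^2\lambda^2\le Cc_0,\qquad n(\rho\theta)^2(32\lambda^2)^{2r}\le Cc_0 .
\end{equation}

\emph{Step 1: the divergence of one sample.}
Fix $\U$, and let $\Sig_i=\I+\J_i$ and $\g=\sqrt{\kappa\theta}\,\bu_r$.
Then $\Sig_1^{-1}=\Sig_0^{-1}-\bom\bom^\top$ with $\bom=\Sig_0^{-1}\g/(1+\g^\top\Sig_0^{-1}\g)^{1/2}$.
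The Kullback--Leibler divergence of $\cN(0,\Sig_0)$ with respect to $\cN(0,\Sig_1)$ is $\phi(\nu_0)$, where
\[
\phi(\nu)=\tfrac12\big(-\nu-\log(1-\nu)\big),\qquad\nu_0=\bom^\top\Sig_0\bom\le\g^\top\Sig_0^{-1}\g .
\]
Applying Cauchy--Schwarz to $y_r=y_0+\sum_a(y_a-y_{a-1})$ gives $y_r^2\le(\rho+r/\theta)\,\y^\top\Sig_0\y$ for all $\y$.
Thus $\bu_r^\top\Sig_0^{-1}\bu_r\le\min\{1,\rho+r/\theta\}$, and
\begin{equation}\label{eq:nu}
\nu_0\le\min\{\kappa\theta,\ \kappa\rho\theta+\kappa r\}\le\min\{\theta,\ 0.03/\sqrt r\}.
\end{equation}
On $[0,1/2]$ we have $0\le\phi'(\nu)\le\nu$, so $r\phi(\nu_0)\le0.00045$.
If $n\le r$, Pinsker's inequality finishes the proof. From now on, $n>r$.

\emph{Step 2: revealing $r$ Krylov steps.}
The matrix $\W_0=\X^\top\X$ is a sufficient statistic. Start from $\q_0=\bv$.
Let $\cK_j=\spn(\q_0,\dots,\q_{j-1})$ and $\bPi_j=\I-\bP_{\cK_j}$. For $j=0,\dots,r-1$, define
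\[
s_j^2=\q_j^\top\W_j\q_j,\qquad\bb_j=\frac{\bPi_{j+1}\W_j\q_j}{s_j},\qquad\q_{j+1}=\frac{\bb_j}{\|\bb_j\|},\qquad
\W_{j+1}=\W_j-\frac{\W_j\q_j\q_j^\top\W_j}{s_j^2}.
\]
Write $\cT_j=(s_i,\bb_i)_{i<j}$.
Since $\W_0=\W_r+\sum_{j<r}(s_j\q_j+\bb_j)(s_j\q_j+\bb_j)^\top$, observing $\W_0$ is equivalent to observing $(\cT_r,\W_r)$.

Fix $\U$ and either hypothesis, with $\Sig=\I+\J$.
Using the formula in (G3), put $\Sig^{(j)}=\Sig_{|\cK_j}$, $\varsigma_j^2=\q_j^\top\Sig^{(j)}\q_j$ and $\m_j=\bPi_{j+1}\Sig^{(j)}\q_j/\varsigma_j^2$.
We claim that, given $\cT_j$, the matrix $\W_j$ is Wishart with $n-j$ degrees of freedom and covariance $\Sig^{(j)}$, and that
\begin{equation}\label{eq:bartlett}
s_j^2\sim\varsigma_j^2\chi^2_{n-j},\qquad\bb_j\mid s_j\sim\cN(s_j\m_j,\Sig^{(j+1)}).
\end{equation}
Indeed, suppose that $\W_j=\Y^\top\Y$, where $\Y$ has $n-j$ independent $\cN(0,\Sig^{(j)})$ rows.
With $\bxi=\Y\q_j$, write $\Y=\bxi(\q_j+\m_j)^\top+\bE$, where $\bE$ is independent of $\bxi$ and has independent $\cN(0,\Sig^{(j+1)})$ rows.
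Then $s_j=\|\bxi\|$, $\bb_j=s_j\m_j+\bE^\top\bxi/s_j$ and $\W_{j+1}=\bE^\top(\I-\bxi\bxi^\top/s_j^2)\bE$.
The claim follows by induction.
By eq.\eqref{eq:schur},
\begin{equation}\label{eq:Mj}
\Sig^{(j)}=\bPi_j+\M_j\qquad\text{with}\qquad0\preceq\M_j\preceq\bPi_j\J\bPi_j .
\end{equation}

\emph{Step 3: overlaps with the hidden directions.}
By eq.\eqref{eq:Mj}, $\varsigma_j\ge1$ and $\m_j=\bPi_{j+1}\M_j\q_j/\varsigma_j^2$.
Both $\m_j$ and $\col(\M_{j+1})$ lie in $\bPi_{j+1}\cU$.
Hence the component of $\bb_j$ in $(\cU+\cK_{j+1})^\perp$ is a standard Gaussian vector of dimension at least $p-2r$, independent of the other component.
Its squared norm is at most $\|\bb_j\|^2$, and the reciprocal of its squared norm has mean at most $2/p$.
So for every fixed $\G\succeq0$ with column space in $\cU$, eq.\eqref{eq:bartlett} gives
\begin{equation}\label{eq:onestep}
\E[\q_{j+1}^\top\G\q_{j+1}\mid\cT_j]\le\frac2p\Big(n\varsigma_j^2\,\m_j^\top\G\m_j+(1+4\theta)\tr\G\Big).
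\end{equation}

We use this twice. First take $\G=\J$, and let $\alpha_j=\q_j^\top\J\q_j$.
By eq.\eqref{eq:Mj}, $\varsigma_j^2\m_j^\top\J\m_j\le\|\J\|\|\M_j\q_j\|^2\le16\theta^2\alpha_j$.
Thus $\E\alpha_{j+1}\le32\lambda^2\E\alpha_j+Cr\theta(1+\theta)/p$, with $\alpha_0=\rho\theta$.
Using $\theta/\sqrt p\le\lambda$ and eq.\eqref{eq:small},
\begin{equation}\label{eq:alpha}
\sqrt n\,\E\alpha_r\le\sqrt n\,\rho\theta(32\lambda^2)^r+Cr\lambda(1+\lambda)\le C\sqrt{c_0}.
\end{equation}

Second, we show that the Krylov space advances along the path by only one step at a time.
Let $\F_a$ be the projection onto $\spn(\bu_a,\dots,\bu_r)$, and let $\zeta_j=\sum_{i<j}\|\F_{i+1}\q_i\|^2$ for $1\le j\le r$.
Then $\zeta_1=0$ and $\|\F_j\bP_{\cK_j}\|^2\le\zeta_j$.
Let $j\le r-2$.
The formula in (G3) gives $\Sig^{(j)}\q_j=\Sig\y$ for some $\y\in\cK_{j+1}$ with $\|\y\|^2\le\y^\top\Sig\y=\varsigma_j^2$.
Hence $\varsigma_j^2\m_j=\bPi_{j+1}\J\y$.
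Because $\J$ is tridiagonal in the basis $\bv,\bu_1,\dots,\bu_r$, we have $\F_{j+2}\J=\F_{j+2}\J\F_{j+1}$. Therefore
\[
\varsigma_j^2\|\F_{j+2}\m_j\|\le\|\J\|\|\F_{j+1}\y\|+\|\F_{j+2}\bP_{\cK_{j+1}}\|\|\J\y\|\le8\theta\varsigma_j\sqrt{\zeta_{j+1}} .
\]
Now eq.\eqref{eq:onestep} with $\G=\F_{j+2}$ gives $\E\zeta_{j+2}\le(1+128\lambda^2)\E\zeta_{j+1}+Cr(1+\theta)/p$.
By eq.\eqref{eq:small},
\begin{equation}\label{eq:zeta}
\E\|\bP_{\cK_r}\bu_r\|^2\le\E\zeta_r\le Cr^2(1+\theta)/p .
\end{equation}

\emph{Step 4: the revealed part does not separate the hypotheses.}
Keep $\U$ fixed. By sufficiency, the divergence between the two laws of $\W_0$ is $n\phi(\nu_0)$.
By (G3), the two conditional precisions on $\cK_r^\perp$ differ by the restriction of $\bom\bom^\top$.
So, given $\cT_r$, the divergence between the two laws of $\W_r$ is $(n-r)\phi(\nu_r)$, where $\nu_r=\bom^\top\Sig_0^{(r)}\bom$.
If $\Q$ is an orthonormal basis of $\cK_r$, then
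\[
0\le\nu_0-\nu_r=\bom^\top\Sig_0\Q(\Q^\top\Sig_0\Q)^{-1}\Q^\top\Sig_0\bom\le\|\Q^\top\g\|^2\le\theta\|\bP_{\cK_r}\bu_r\|^2 .
\]
By the chain rule, the divergence between the two laws of $\cT_r$ equals
\[
n\phi(\nu_0)-(n-r)\E_0\phi(\nu_r)\le r\phi(\nu_0)+n\nu_0\theta\,\E_0\|\bP_{\cK_r}\bu_r\|^2\le0.00045+Cr^2\lambda^2 .
\]
The last step uses eq.\eqref{eq:zeta} and the bound $\nu_0(1+\theta)\le2\theta$, which follows from eq.\eqref{eq:nu}.
For small $c_0$, Pinsker's inequality shows that the two laws of $\cT_r$ are within $0.03$ in total variation.
This remains true after averaging over $\U$.

\emph{Step 5: the remainder is close to pure noise.}
Now let $\U$ be random, under either hypothesis.
Given $\cT_r$, let $\W^\circ$ be Wishart with $n-r$ degrees of freedom and covariance $\bPi_r$.
We show that $(\cT_r,\W_r)$ and $(\cT_r,\W^\circ)$ are within $0.03$ in total variation.
The conditional law of $\W^\circ$ is the same under both hypotheses, so this and Step 4 prove ii).

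The joint law of $(\U,\cT_r)$ is invariant under orthogonal maps that fix $\bv$.
Hence, given $\cT_r$, the law of $\U$ is invariant under orthogonal maps that fix $\q_0,\dots,\q_r$.
Let $\bO$ be uniform among those maps. Replacing $\U$ by $\bO\U$ replaces $\M_r$ by $\bO\M_r\bO^\top$.
By convexity of total variation, we may therefore fix $(\U,\cT_r)$, bound the distance for the mixture over $\bO$, and then average the bound.

Since $\bPi_r\bv=0$, eq.\eqref{eq:Mj} lets us write $\M_r=\G\G^\top$ with $\G\in\R^{p\times r}$, $\|\G\|^2\le4\theta$ and $\|\G^\top\q_r\|^2\le\alpha_r$.
It suffices to compare $\Z\G^\top\bO^\top+\bE$ with $\bE$, where $\Z$ is an $(n-r)\times r$ standard Gaussian matrix and $\bE$ has independent $\cN(0,\bPi_r)$ rows.
Condition on $\|\Z\|\le5\sqrt n$, which by (G1) has probability at least $0.999$.
Let $(\Z',\bO')$ be an independent copy of the conditioned pair.
The chi-square divergence of the conditioned mixture from the law of $\bE$ satisfies
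\[
1+\chi^2=\E\exp\tr\big(\Z^\top\Z'\G^\top\bO'^\top\bO\G\big)\le\frac1{0.999}\,\E\exp\big(13n\|\G^\top\bO\G\|_F^2\big).
\]
For the inequality, we dropped the conditioning on $\Z$, integrated over $\Z$, and used $\|\Z'\|^2\le25n$.

Let $\Q$ now be an orthonormal $r$-frame, orthogonal to $\q_0,\dots,\q_r$, whose span contains the columns of $(\I-\q_r\q_r^\top)\G$.
Splitting off the direction $\q_r$ gives
\[
\|\G^\top\bO\G\|_F^2\le2\alpha_r^2+32\theta^2\|\Q^\top\bO\Q\|_F^2 .
\]
Each column of $\Q^\top\bO\Q$ consists of $r$ coordinates of a uniform unit vector in dimension $p'=p-r-1\ge p/2$.
The moments of its squared norm are at most those of $\chi^2_r/p'$, as one sees by writing a Gaussian vector in polar coordinates.
H\"older's inequality over the $r$ columns then gives
\[
\E\exp\big(416n\theta^2\|\Q^\top\bO\Q\|_F^2\big)\le\big(1-832\,rn\theta^2/p'\big)^{-r/2}\le\exp(Cr^2\lambda^2).
\]
Thus $1+\chi^2\le\exp(26n\alpha_r^2+Cc_0)/0.999$.
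By eq.\eqref{eq:alpha} and Markov's inequality, $n\alpha_r^2\le\sqrt{c_0}$ except with probability $Cc_0^{1/4}$.
The total variation distance is therefore at most
\[
Cc_0^{1/4}+0.001+\tfrac12\big(\exp(C\sqrt{c_0})/0.999-1\big)^{1/2},
\]
which is below $0.03$ for small $c_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\epsilon=3\beta$, $\bv_j=(2\e_1-\e_j)/\sqrt5$ and $\bS_j=\I+\epsilon\bv_j\bv_j^\top$ for $2\le j\le p$.
The matrix $\bS_j$ comes from a SEM whose only edge is $1\to j$, with weight $2\epsilon/(5+\epsilon)\ge\beta$.
An ancestral set $I$ has a non-terminal node only if it contains $j$, and that node is then $1$.
In this case $\bS_j[I]_{1,1}=1+4\epsilon/5$, and the other diagonal entries are at most $1+\epsilon/5$.
So Assumptions~\ref{as:sparse} and~\ref{as:margin} hold. They also hold for the empty graph with $\bS=\I$.

Take $\Gam=0$ first.
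The $p-1$ laws $\cN(0,\bS_j^{-1})$ have distinct graphs, and each has divergence at most $\epsilon^2/4$ with respect to $\cN(0,\I)$.
Fano's inequality gives $n^*\ge c\beta^{-2}\log p$.
This proves the theorem when $ph^2\le r^7\log p$.

Suppose now that $ph^2>r^7\log p$.
For large $p_1$, Theorem~\ref{thm:chain} applies with $\bv=\bv_2$ and $\gamma=h/8$.
Also, by chi-square tail bounds and a union bound, with probability at least $0.995$,
\begin{equation}\label{eq:flat}
\max_i\|\U^\top\e_i\|^2\le C(r+\log p)/p\le\gamma .
\end{equation}
Multiply all samples by $\bS_2^{-1/2}$, which does not change the total variation distance.
The two covariance matrices become
\[
\bS_2^{-1}+\bS_2^{-1/2}\J_0\bS_2^{-1/2}\qquad\text{and}\qquad\I+\bS_2^{-1/2}(\J_1-\epsilon\bv\bv^\top)\bS_2^{-1/2}.
\]
By Theorem~\ref{thm:chain}(i), both have the form in eq.\eqref{eq:model} with at most $r$ confounders.
The first has the edge $1\to2$, and the second has no edge.

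To check coherence, let $\y$ be a unit vector in the column space of $\J_0$ or of $\J_1-\epsilon\bv\bv^\top$.
Then $\y=a\bv+\U\bc$ with $a^2\le\gamma$ and $\|\bc\|\le1$.
Under eq.\eqref{eq:flat}, $\|\bS_2^{-1/2}\y\|_\infty\le2\sqrt\gamma$, while $\|\bS_2^{-1/2}\y\|^2\ge1/2$.
So the coherence is at most $8\gamma=h$.

An estimator that succeeds with probability $2/3$ on the whole class would thus identify each of the two mixtures with probability at least $0.66$.
This forces their total variation distance to be at least $0.32$.
By Theorem~\ref{thm:chain}(ii), $n^*\ge cr^{-7}\beta^{-2}(ph^2)^{2r/(2r+1)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equal}}

\begin{proof}
For the empty graph, $\bS^{-1}=\I$.
For the single edge, the top left block of $\bS^{-1}$ becomes $\left(\begin{smallmatrix}1&\beta\\\beta&1+\beta^2\end{smallmatrix}\right)$.
This block has eigenvalues $1+\epsilon$ and $(1+\epsilon)^{-1}$, with $\beta\le\epsilon\le2\beta$. Let $\bv_+$ and $\bv_-$ be the corresponding unit eigenvectors.
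Split $\R^p=\cH_+\oplus\cH_-$, where $\cH_\pm$ is spanned by $\bv_\pm$ and about half of $\e_3,\dots,\e_p$.

Apply Theorem~\ref{thm:chain} independently in the two spaces, with $k$ in place of $r$ and $\gamma=h/16$.
On $\cH_+$, assign hypothesis $0$ to the empty graph and hypothesis $1$ to the edge.
On $\cH_-$, reverse the assignment and multiply the $\bv_-$ coordinate by $(1+\epsilon)^{-1/2}$.
This yields the two required matrices $\bS^{-1}$, each with at most $2k$ confounders.
The two mixtures are within $1/5$ in total variation.
As in the previous proof, with probability at least $0.99$ each space contributes at most $8\gamma$ to the coherence, which is then at most $h$.
A successful test would again force a distance of at least $0.32$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cpw}}

\begin{proof}
Since $0\prec\bS+\bL\preceq\bS$, we can write $(\bS+\bL)^{-1}=\bS^{-1}+\Gam\Gam^\top$ with $\col(\Gam)=\bS^{-1}\col(\bL)$.
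We compare the two coherences.
For any $\g$, we have $\|\bS\g\|_\infty\le K\sqrt d\,\|\g\|_\infty$ and $\|\bS\g\|\ge\|\g\|/K$. Hence $\coh(\bL)\le dK^4\coh(\Gam)$.
The lower bound follows from the construction for Theorem~\ref{thm:lower} with $h/(dK^4)$ in place of $h$, because $|(\bS_2)_{1,2}|=2\epsilon/5\ge\beta$.

In the other direction, the matrix $K^{-1}\sum_{j<k}(\I-\bS/K)^j$ has at most $d^k$ nonzero entries per row and spectral norm at most $K$.
It is within $K(1-K^{-2})^k$ of $\bS^{-1}$ in spectral norm.
Applying this to unit vectors in $\col(\bL)$ gives, for every $k\ge1$,
\[
\sqrt{\coh(\Gam)}\le K^2\Big(d^{k/2}\sqrt{\coh(\bL)}+(1-K^{-2})^k\Big).
\]
Choose $k$ large and then $h$ small, so that $\coh(\Gam)\le h_0$.
Theorem~\ref{thm:S} with $\epsilon=\beta/(2K)$ gives $\|\widehat\bS-\bS\|_\infty\le\beta/2$ and $\supp(\widehat\bS)\subseteq\supp(\bS)$.
The two supports are therefore equal.
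\end{proof}

\end{document}
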